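\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gn}{\gamma_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lsp}{\mathcal{L}^{\mathrm{sp}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\SigHat}{\widehat{\Sigma}}
\newcommand{\ThHat}{\widehat{\Theta}}

\title{Optimal Eigenvalue Shrinkage at Every Rank\\ in the Semicircle Limit}
\author{Claude}
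\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donoho and Feldman found optimal eigenvalue shrinkage rules for a $p\times p$ covariance matrix estimated from $n$ samples, as $p\to\infty$ and $p/n\to0$. Their theorem assumes a fixed, known number of spikes, with distinct supercritical values. It compares only estimators that flatten the bulk of the spectrum.

We remove these restrictions. For each Schatten norm of finite index, including the nuclear and Frobenius norms, we construct one estimator that is asymptotically optimal for every sequence of covariances tending to the identity. The number $r$ of spikes is unknown and may be anything from $0$ to $p$. Up to an error of $o(1)$ per spike, the estimator matches an oracle that knows the covariance and may choose all $p$ eigenvalues. A single variational formula from free probability gives the optimal loss at all ranks. In the spiked Wigner model the same holds with no assumption on the signal.

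The known closed-form rules remain optimal when $r=o(p)$ and can fail when $r$ is proportional to $p$. There we replace them by minimizing an estimate of the non-quadratic loss. For the operator norm, we extend the rank-aware theory to $r=o(p)$ and show that no estimator matches the unrestricted oracle.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\R^p$, and let $S=n^{-1}\sum_i X_iX_i'=V\Lambda V'$ be their empirical covariance. Following Stein \cite{S86}, one estimates $\Sigma$ by keeping $V$ and modifying $\Lambda$. We study the best such modification in the {\it semicircle limit}
\[
p\to\infty,\qquad \gn=p/n\to0 .
\]
The natural coordinates in this limit are
\begin{equation}\label{coords}
\Theta=\frac{\Sigma-I}{\sqrt{\gn}},\qquad Y=\frac{S-(1+\gn)I}{\sqrt{\gn}} .
\end{equation}
When $\Theta=0$, the spectral measure of $Y$ tends to the semicircle law $\sigma$ on $[-2,2]$ \cite{BY88}. We call the nonzero eigenvalues $\theta_1,\dots,\theta_r$ of $\Theta$ the {\it spikes}.

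\subsection{Finitely Many Spikes}

Donoho and Feldman \cite{DF} take $r$ fixed and known, and let the spikes converge, with distinct limits above one. A spike $\theta>1$ produces an eigenvalue of $Y$ near $\theta+1/\theta$, whose eigenvector has squared cosine $1-\theta^{-2}$ with the truth. The loss splits into $r$ problems of size $2\times2$. Solving them gives optimal rules for fifteen losses, built from the nuclear, Frobenius and operator norms. The competitors are {\it rank-aware}: they set all but $r$ eigenvalues of the estimate equal to one. The paper also treats well-separated divergent spikes, again with $r$ fixed. The method comes from Donoho, Gavish and Johnstone \cite{DGJ}, who studied $\gn\to\gamma>0$ and, for certain losses, also compared with all equivariant procedures.

\subsection{Shrinkage at Growing Rank}

A dataset does not reveal whether its number of spikes should be regarded as fixed, slowly growing, or proportional to $p$. The last two regimes have separate literatures.

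\begin{enumerate}
\item {\it Sublinear rank.} Huang \cite{Huang} described outlying eigenvalues and eigenvectors when $r=o(p)$; see Shmalo \cite{Shmalo} for recent rectangular results. Husson and Ko \cite{HK} computed the mutual information in the spiked Wigner model. Pourkamali, Barbier and Macris \cite{PBM} conjectured that the finite-rank Frobenius rule remains Bayes optimal.

\item {\it Proportional rank.} The Frobenius-optimal rule is due to Ledoit and P\'ech\'e \cite{LP} for covariances, and to Bun, Allez, Bouchaud and Potters \cite{BABP} for additive noise. Its Bayes optimality is studied in \cite{MKMZ,PBM,Sem}, and non-Gaussian noise in \cite{He}. Lolas and Ying \cite{LY} and Ding, Li and Yang \cite{DLY} treat further losses, such as Stein's. For these losses the best eigenvalue to attach to an empirical eigenvector $v$ is determined by quadratic forms $v'g(\Sigma)v$, one eigenvector at a time.
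\end{enumerate}

The nuclear norm has no such structure, nor does any Schatten norm other than Frobenius: the choices of the $p$ eigenvalues are coupled. We know of no earlier determination of the optimal nuclear-norm loss at growing rank.

\subsection{Our Contributions}

Let $\|\cdot\|_q$ be the Schatten norm, so that $q=1,2,\infty$ give the nuclear, Frobenius and operator norms. We write $\|\cdot\|$ for $\|\cdot\|_\infty$.

\begin{enumerate}
\item Our main result is Theorem \ref{thm:main}. For each $q\in[1,\infty)$ there is one shrinkage estimator $\SigHat$, not depending on $r$, such that whenever $\|\Sigma-I\|\to0$, almost surely
\[
\frac{\|\SigHat-\Sigma\|_q}{\sqrt{\gn}}
=\min_{D\ \mathrm{diagonal}}\frac{\|VDV'-\Sigma\|_q}{\sqrt{\gn}}+o(r^{1/q})
=\cL_q(\Theta)+o(r^{1/q}).
\]
Here $\cL_q(\Theta)$ is the deterministic quantity (\ref{formal}). The spikes may have either sign, and may coincide, diverge, or accumulate at the phase transition. The result holds for all five pivots of \cite{DF}. For fixed $r$ the error is $o(1)$, as in \cite{DF}.

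\item No estimator of any form has a smaller worst-case risk over rotations of $\Sigma$, up to $o(r^{1/q})$, even if it is given the eigenvalues of $\Sigma$ (Corollary \ref{cor:main}).

\item The closed-form nuclear and Frobenius rules of \cite{DF} attain this loss for all $r=o(p)$. That range cannot be enlarged (Proposition \ref{prop:fail}).

\item For the operator norm, rank-aware optimality extends to $r=o(p)$. The statement in item 1 is false for $q=\infty$, whatever the estimator (Proposition \ref{prop:op}).

\item In the spiked Wigner model, item 1 holds uniformly over all symmetric signals (Theorem \ref{thm:wigner}).
\end{enumerate}

The central step is Lemma \ref{lem:comp}. It shows that the gradient of the loss, seen from matrices commuting with $Y$, looks like a smooth function of $Y$. A rule that cannot be improved by smooth changes therefore cannot be improved by any change of its $p$ eigenvalues.

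\subsection{Scope}

We assume Gaussian data and do not treat the limits $\gn\to\gamma>0$ or $\gn\to\infty$. We give no rate for the $o(\cdot)$ terms. At proportional rank, our rule is defined by a minimization whose tuning constants are shown to exist; we make no claim about its computational cost.

\section{The Semicircle Limit at Arbitrary Rank}

Let $W$ be a $p\times p$ GOE matrix, with variance $1/p$ off the diagonal and $2/p$ on it. Sections \ref{sec:low}--\ref{sec:agn} concern the model
\begin{equation}\label{model}
Y=\Theta+N,\qquad N=W+E,
\end{equation}
where $\Theta$ is deterministic and symmetric of rank $r$, and $E$ is a small symmetric matrix that may depend on $W$. The term $E$ lets us transfer results to covariances in Section \ref{sec:cov}.

\begin{definition}
A statement {\it holds at level $\delta$} if, whenever $p\ge1/\delta$, there is an event of probability at least $1-e^{-\delta p}$ on which it is true for every $E$ with $\|E\|\le\delta$.
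\end{definition}

The event may depend on $\Theta$, but levels and constants never depend on $\Theta$ or $p$. Finitely many statements that each hold at some level hold together at a smaller level. For each $\beta>0$, the bound $\|N\|\le2+\beta$ holds at some level \cite{DS}. We always include $\|N\|\le3$.

\begin{definition}
The {\it oracle loss} is
\[
\cO_q(\Theta,Y)=\min\{\|D-\Theta\|_q:\ D=D',\ DY=YD\}.
\]
\end{definition}

Write $\mu_A$ for the spectral measure of a matrix $A$, and $d$ for the bounded-Lipschitz distance between measures. Put $\tau_p=p^{-1}\tr$. For a normalized trace $\tau$, including $\tau_p$, let $|A|_q=\tau(|A|^q)^{1/q}$.

Given a compactly supported law $\mu$, let $x$ and $w$ be freely independent self-adjoint elements of a von Neumann algebra with trace $\tau$, with laws $\mu$ and $\sigma$; see \cite{MS}. Then $y=x+w$ has law $\nu=\mu\boxplus\sigma$. The Stieltjes transforms $m_\nu(z)=\int(a-z)^{-1}\nu(da)$ and $m_\mu$ satisfy \cite{Biane}
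\begin{equation}\label{pastur}
m_\nu(z)=m_\mu(z+m_\nu(z)),\qquad |m_\nu(z)|\le1,\qquad \operatorname{Im}z>0 .
\end{equation}
In particular, $\nu$ has a density bounded by $1/\pi$.

\begin{definition}
For $q<\infty$, take $\mu=\mu_\Theta$. The {\it formally optimal loss} is
\begin{equation}\label{formal}
\cL_q(\Theta)=p^{1/q}\,\inf_k|w-k(y)|_q ,
\end{equation}
the infimum being over bounded real Borel functions $k$.
\end{definition}

Note that $w-k(y)$ is the error made when $x$ is estimated by $y-k(y)$.

\section{Estimation as $r/p\to0$}\label{sec:low}

\subsection{Formally Optimal Shrinkers}

We recall the rank-one problem of \cite{DF}, allowing any $q\in[1,\infty]$. For $\theta\neq0$, let $c=(1-\theta^{-2})_+^{1/2}$ and $s=(1-c^2)^{1/2}$, and put
\[
M(\theta,t)=\theta\begin{bmatrix}c^2&cs\\cs&s^2\end{bmatrix}-\begin{bmatrix}t&0\\0&0\end{bmatrix},\qquad
\cL^1_q(\theta)=\min_t\|M(\theta,t)\|_q .
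\]
Let $\Lsp_q(\Theta)$ be the $\ell^q$ norm of $(\cL_q^1(\theta_a))_{a\le r}$. Let $t_q(\theta)$ be the minimizer; it is odd in $\theta$. For $|\theta|\le1$ we take $t_q=0$, and $\cL^1_q=|\theta|$. Table \ref{tab} lists the cases solved in \cite{DF}. In general, $\cL^1_q\le\cL^1_1\le2$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Norm & $t_q(\theta)$ & $\cL_q^1(\theta)$\\
\hline
Nuclear & $(\theta-2/\theta)_+$ & $\theta$ if $\theta\le\sqrt2$, otherwise $2\sqrt{1-\theta^{-2}}$\\
Frobenius & $\theta-1/\theta$ & $\sqrt{2-\theta^{-2}}$\\
Operator & $\theta$ & $1$\\
\hline
\end{tabular}
\caption{Rank-one shrinkers and losses for $\theta>1$, from \cite{DF}.}\label{tab}
\end{table}

Define $\eta_q(\theta+1/\theta)=t_q(\theta)$ for $|\theta|>1$, and $\eta_q=0$ on $[-2,2]$. Then $\eta_q(\lambda)-\lambda\to0$ as $|\lambda|\to\infty$, and $\eta_q$ is continuous if $q<\infty$. For $q=1,\infty$ this is read from the table. For $1<q<\infty$ and $\theta\ge1$, put $b=1/\theta$ and $k=\theta-t$. Then $M$ has diagonal $(k-b,b)$ and off-diagonal entry $\sqrt{1-b^2}$. By strict convexity the minimizing $k$ is unique, hence continuous in $b\in[0,1]$. It equals $0$ at $b=0$ and $1$ at $b=1$, which gives both claims.

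For $\kappa\in(0,1)$, define the {\it ramped rule}
\[
\eta_{q,\kappa}(\lambda)=\eta_q(\lambda)\min\{1,(|\lambda|-2-\kappa)_+/\kappa\}.
\]
It is continuous for every $q$, and
\begin{equation}\label{ramp}
\|M(\theta,\eta_{q,\kappa}(\theta+1/\theta))\|_q\le\cL^1_q(\theta)+4\sqrt\kappa,\qquad|\theta|>1 .
\end{equation}
Indeed, the ramp acts only when $|\theta+1/\theta|\le2+2\kappa$, in which case $|\theta|-1/|\theta|\le4\sqrt\kappa$. By convexity the left side is at most $\|M(\theta,0)\|_q=|\theta|$, while the lower right entry of $M$ gives $\cL^1_q(\theta)\ge1/|\theta|$.

\subsection{Decoupling of the Spikes}

Let $J$ be multiplication by the variable on $L^2(\sigma)$, let $u$ be the constant function $1$, and put $J_\theta=J+\theta uu'$. The spectral measure of $u$ for $J_\theta$ has Stieltjes transform $m_\sigma/(1+\theta m_\sigma)$, so it equals
\[
\frac{\sigma(d\lambda)}{1-\theta\lambda+\theta^2}+c^2\delta_{\theta+1/\theta}.
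\]
Thus $u=cv+s\xi$, where $v$ is the outlying unit eigenvector (absent if $|\theta|\le1$) and $\xi$ is a unit vector. The spectral measure of $\xi$ is $\sigma(d\lambda)/(1-b\lambda+b^2)$, with $b=\theta$ or $b=1/\theta$. Since $1-b\lambda+b^2\ge1-\lambda^2/4$, this measure is at most twice the arcsine law on $[-2,2]$. Hence, for every $\theta$ and every interval $\mathcal I$,
\begin{equation}\label{spread}
\langle\xi,1_{\mathcal I}(J_\theta)\xi\rangle\le|\mathcal I|^{1/2}.
\end{equation}

The next lemma says that $Y$ is close in operator norm to a direct sum of such operators. It replaces the analysis of individual eigenvectors, which is why no separation of spikes is needed. Write $\Theta=\sum_{a\le r}\theta_au_au_a'$.

\begin{lemma}\label{lem:sum}
For every $\beta>0$ there is $\delta>0$ such that, if $r\le\delta p$, the following holds at level $\delta$. There are a real Hilbert space
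\[
\mathcal H=\R^p\oplus\mathcal H_1=L^2(\sigma)^{\oplus r}\oplus\mathcal H_0,
\]
in which $u_a$ is the constant function $1$ of the $a$-th summand, and self-adjoint operators $B$ on $\mathcal H_1$ and $R$ on $\mathcal H_0$, of norm at most $2$, such that
\[
\|Y\oplus B-\tY\|\le\beta,\qquad \tY=J_{\theta_1}\oplus\dots\oplus J_{\theta_r}\oplus R .
\]
\end{lemma}

The proof is in Appendix \ref{app:sum}.

\subsection{Asymptotic Optimality}

Let $e_1,\dots,e_p$ be an eigenbasis of $Y$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $\cJ$ index the $r$ largest and the $r$ smallest. We call $D$ {\it rank-aware} if $D=\sum_{i\in\cJ}d_ie_ie_i'$, with arbitrary $d_i$. We read $r^{1/\infty}$ as $1$.

\begin{theorem}\label{thm:low}
Let $q\in[1,\infty]$ and $\kappa\in(0,1)$. There is $\delta>0$ such that, if $r\le\delta p$, then at level $\delta$,
\begin{align}
\|\eta_{q,\kappa}(Y)-\Theta\|_q&\le\Lsp_q(\Theta)+5\sqrt\kappa\,r^{1/q},\label{lowup}\\
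\|D-\Theta\|_q&\ge\Lsp_q(\Theta)-\sqrt\kappa\,r^{1/q}.\label{lowlow}
\end{align}
If $q<\infty$, (\ref{lowlow}) holds for all symmetric $D$ commuting with $Y$. If $q=\infty$, it holds for all rank-aware $D$.
\end{theorem}

\begin{proof}
Write $\eta=\eta_{q,\kappa}$. Let $\omega(\beta)$ be the supremum of $\|\eta(A_1)-\eta(A_2)\|$ over bounded self-adjoint operators with $\|A_1-A_2\|\le\beta$. The function $\eta(\lambda)-\lambda$ is a uniform limit of Schwartz functions, and these are operator Lipschitz by Fourier inversion. Hence $\omega(\beta)\to0$ as $\beta\to0$.

Apply Lemma \ref{lem:sum} with a small $\beta$, and assume $\|N\|\le2+\kappa$. Extend matrices by zero to $\mathcal H$, and note that $\eta(Y\oplus B)=\eta(Y)$. By Weyl's inequalities, $\eta(Y)$ is rank-aware and has rank at most $r$. The operator $\eta(\tY)$ also has rank at most $r$. Therefore
\begin{equation}\label{etaclose}
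\|\eta(Y)-\eta(\tY)\|_q\le2\omega(\beta)r^{1/q}.
\end{equation}
Write $u_a=c_av_a+s_a\xi_a$ as above. The operator $\Theta-\eta(\tY)$ is block diagonal. Its $a$-th block is $M(\theta_a,\eta(\theta_a+1/\theta_a))$ in the basis $(v_a,\xi_a)$ if $|\theta_a|>1$, and $\theta_a\xi_a\xi_a'$ otherwise. So (\ref{lowup}) follows from (\ref{ramp}) and (\ref{etaclose}). In particular, $\|\Theta-\eta(Y)\|_q\le7r^{1/q}$.

\smallskip
{\it Lower bound for $q<\infty$.} Let $q^*$ be the conjugate index. If $|\theta_a|>1$, optimality of $t_q(\theta_a)$ provides a subgradient $Z_a$ of the norm at $M(\theta_a,t_q(\theta_a))$ whose $(v_a,v_a)$ entry is zero. Thus $\|Z_a\|_{q^*}=1$ and $\tr Z_aM(\theta_a,t)=\cL^1_q(\theta_a)$ for every $t$. If $|\theta_a|\le1$, put $Z_a=\operatorname{sign}(\theta_a)\xi_a\xi_a'$. Summing the $Z_a$ with weights dual to $(\cL_q^1(\theta_a))_a$, we obtain $Z$ with
\[
\|Z\|_{q^*}\le1,\qquad\tr Z(\Theta-\eta(\tY))=\Lsp_q(\Theta),\qquad(I-\Pi)Z(I-\Pi)=0,
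\]
where $\Pi=\sum_a\xi_a\xi_a'$.

Choose the eigenbasis $(e_i)$ so that it also diagonalizes $D$. We show that $Z$ has a small diagonal in this basis. Let $P$ be the spectral projection of $\tY$ on $[\lambda_i-h,\lambda_i+h]$. Since $\|(\tY-\lambda_i)e_i\|\le\beta$, we have $\|(I-P)e_i\|\le\beta/h$. The $\xi_a$ lie in different invariant summands, so (\ref{spread}) gives $\|\Pi P\|^2=\max_a\langle\xi_a,P\xi_a\rangle\le\sqrt{2h}$. Taking $h=\beta^{4/5}$,
\[
\|\Pi e_i\|\le\alpha:=3\beta^{1/5},\qquad1\le i\le p .
\]
Let $X=\sum_l\varsigma_lf_lg_l'$ be the singular value decomposition of a finite-rank operator. Then
\[
|\langle e_i,\Pi Xe_i\rangle|\le\sum_lK_{il}\varsigma_l,\qquad K_{il}=|\langle\Pi e_i,f_l\rangle\langle g_l,e_i\rangle| .
\]
By Cauchy--Schwarz, $K$ has row sums at most $\alpha$ and column sums at most $1$. Its norm on $\ell^{q^*}$ is thus at most $\alpha^{1/q}$. Now $Z$ is the sum of $\Pi Z$ and the transpose of $\Pi Z(I-\Pi)$. Hence $Z_0=\sum_i\langle e_i,Ze_i\rangle e_ie_i'$ satisfies $\|Z_0\|_{q^*}\le2\alpha^{1/q}$.

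The operator $Z-Z_0$ is orthogonal to both $D$ and $\eta(Y)$. Therefore
\[
(1+2\alpha^{1/q})\|\Theta-D\|_q\ge\tr(Z-Z_0)(\Theta-\eta(Y))\ge\Lsp_q(\Theta)-\big(2\omega(\beta)+14\alpha^{1/q}\big)r^{1/q}.
\]
As $\Lsp_q(\Theta)\le2r^{1/q}$, this gives (\ref{lowlow}) for small $\beta$.

\smallskip
{\it Lower bound for $q=\infty$.} Fix a small $h>0$. We have $\lambda_r\ge\lambda_{2r}(W)-\delta$, and likewise at the lower edge. So for small $\delta$, $|\lambda_i|\ge2-h$ for all $i\in\cJ$. Let $\varphi:\R\to[0,1]$ be continuous, equal to $1$ for $|\lambda|\ge2-h$ and to $0$ for $|\lambda|\le2-2h$. With $P_\cJ=\sum_{i\in\cJ}e_ie_i'$, (\ref{spread}) gives
\[
\|P_\cJ\xi_a\|\le\|\varphi(Y\oplus B)\xi_a\|\le(8h)^{1/4}+\|\varphi(Y\oplus B)-\varphi(\tY)\| .
\]
The last term tends to zero with $\beta$, by the argument used for $\omega$. Both $D$ and $\eta(Y)$ annihilate $(I-P_\cJ)\xi_a$. Also $(\Theta-\eta(\tY))\xi_a=\theta_as_au_a$, which has norm $\cL_\infty^1(\theta_a)$. Hence
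\[
\|\Theta-D\|\ge\|(\Theta-\eta(Y))(I-P_\cJ)\xi_a\|\ge\cL^1_\infty(\theta_a)-\omega(\beta)-7\|P_\cJ\xi_a\| .
\]
Take $h$ small, then $\beta$ small, and maximize over $a$.
\end{proof}

For $q<\infty$ the ramp can be removed. Let
\begin{equation}\label{closed}
\ThHat^{\,r}_q=\sum_{i\in\cJ}\eta_q(\lambda_i)e_ie_i' .
\end{equation}
If all spikes are positive, we may omit the $r$ smallest eigenvalues from the sum; for $q=1,2$ this is the estimator of \cite{DF}. In either version, when $\|N\|\le2+\kappa$,
\begin{equation}\label{unramp}
\|\ThHat^{\,r}_q-\eta_{q,\kappa}(Y)\|_q\le(2r)^{1/q}\sup_{|\lambda|\le2+2\kappa}|\eta_q(\lambda)|,
\end{equation}
and the supremum tends to zero with $\kappa$.

When $E=0$, the loss of (\ref{closed}) is at most $C(1+\|W\|)r^{1/q}$, so these bounds pass to moments. Under an orthogonally invariant prior, the posterior mean commutes with $Y$. Thus $\ThHat^{\,r}_2$ attains the minimum mean squared error up to $o(r)$ whenever $r=o(p)$. This is the rank-aware, Gaussian-noise form of the conjecture in \cite{PBM}.

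\section{Estimation at Rank Proportional to $p$}\label{sec:high}

In this section $q<\infty$, the matrix $\Theta$ is arbitrary, and errors are measured against $p^{1/q}$.

\subsection{Asymptotic Loss}

A set $\cK$ of smooth functions $\R\to\mathbb C$ is {\it bounded} if $\sup_{k\in\cK}\|k^{(l)}\|_\infty<\infty$ for each $l\ge0$. A {\it word} of degree $j$, with coefficients $k_0,\dots,k_j$, and its matrix version are
\[
A=k_0(y)\,w\,k_1(y)\cdots w\,k_j(y),\qquad A_p=k_0(Y)\,N\,k_1(Y)\cdots N\,k_j(Y).
\]
Let $k^{[1]}(a,b)=\int_0^1k'(ta+(1-t)b)\,dt$ be the divided difference of $k$.

We use Voiculescu's integration by parts formula \cite{Voi,MS}:
\begin{equation}\label{SD}
\tau(wA)=(\tau\otimes\tau)(\partial A).
\end{equation}
Here $\partial$ obeys the Leibniz rule, with $A_1(a\otimes b)A_2=A_1a\otimes bA_2$, and
\[
\partial w=1\otimes1,\qquad \partial k(y)=k^{[1]}(y\otimes1,1\otimes y).
\]
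If $\mathsf e$ is the spectral resolution of $y$, the terms arising from coefficients are
\begin{equation}\label{cut}
(\tau\otimes\tau)(A_1\,\partial k(y)\,A_2)=\iint k^{[1]}(a,b)\,\tau(A_1\mathsf e(da))\,\tau(\mathsf e(db)A_2).
\end{equation}
The two measures have total variation at most $|A_1|_1$ and $|A_2|_1$. In particular, (\ref{SD}) extends from polynomial to smooth coefficients by $C^1$ approximation.

Formula (\ref{SD}) expresses $\tau(A)$ through the law of $y$ alone. For any probability measure $\nu$, put $\Phi_\nu(k_0)=\int k_0\,d\nu$. For $j\ge1$, first replace $k_j$ by $k_jk_0$, and then define $\Phi_\nu(k_0,\dots,k_j)$ to be
\begin{equation}\label{rec}
\sum_{i=1}^{j-1}\Phi_\nu(k_1,\dots,k_i)\,\Phi_\nu(k_{i+1},\dots,k_j)+\sum_{i=1}^j\Phi_\nu(k_1,\dots,k_{i-1},\tilde k_i),
\end{equation}
where $\tilde k_i(a)=\Phi_\nu(k_i^{[1]}(a,\cdot),k_{i+1},\dots,k_j)$. By (\ref{SD}) and induction, $\tau(A)=\Phi_{\mu\boxplus\sigma}(k_0,\dots,k_j)$.

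Unwinding (\ref{rec}) writes $\Phi_\nu$ as a finite sum of integrals against product measures $\nu^{\otimes l}$. The integrands are built from the $k_i$ by products and divided differences, so they are bounded and Lipschitz. For coefficients in a bounded set, it follows that
\begin{equation}\label{lip}
|\Phi_{\nu_1}(k_0,\dots,k_j)-\Phi_{\nu_2}(k_0,\dots,k_j)|\le C\,d(\nu_1,\nu_2).
\end{equation}

\begin{lemma}\label{lem:lln}
Let $\cK$ be bounded, $j\ge0$ and $\eps>0$. There is $\delta>0$ such that for every $\Theta$, with $\mu=\mu_\Theta$, the following holds at level $\delta$. We have $d(\mu_Y,\mu\boxplus\sigma)\le\eps$, and $|\tau_p(A_p)-\tau(A)|\le\eps$ for all words of degree at most $j$ with coefficients in $\cK$.
\end{lemma}

This is asymptotic freeness, made uniform in $\Theta$ and in the coefficients. The proof is in Appendix \ref{app:lln}.

Let $\cP_\zeta(t)=\zeta/(\pi(t^2+\zeta^2))$ be the Poisson kernel. For $T,L\ge1$, the set
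\[
\cK_{T,L}=\{\cP_{1/L}*g:\ g\text{ real and measurable},\ |g|\le T\}
\]
is bounded.

\begin{definition}\label{def:rule}
For a polynomial $h$, expand $h(w-k(y))$ into words and apply $\Phi_\nu$ to each. Call the result $\Psi_h(k,\nu)$. The {\it empirical rule} with constants $(T,h,L)$ is $\lambda\mapsto\lambda-\hat k(\lambda)$, where $\hat k$ minimizes $\Psi_h(k,\mu_Y)$ over $\cK_{T,L}$ to within $1/p$.
\end{definition}

The statistic $\Psi_h(k,\mu_Y)$ depends only on the eigenvalues of $Y$. For $h(t)=t^2$ it equals
\[
1-2\iint k^{[1]}\,d\mu_Y\,d\mu_Y+\int k^2\,d\mu_Y,
\]
the leading part of Stein's unbiased risk estimate for a spectral estimator \cite{S81,CST}. The recursion (\ref{rec}) extends that idea to other losses. To make $\hat k$ measurable, take the first admissible term of a fixed sequence that is dense in $\cK_{T,L}$ for locally uniform convergence of all derivatives.

\subsection{Optimal Asymptotic Loss}

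For self-adjoint $X$ and $\zeta>0$, define
\begin{equation}\label{Q}
Q_\zeta(X)=\iint\frac{4\zeta^2}{(a-b)^2+4\zeta^2}\,\tau(\mathsf e(da)X\mathsf e(db)X)
=\int_\R\zeta e^{-2\zeta|t|}\,\tau(e^{ity}Xe^{-ity}X)\,dt .
\end{equation}
The measure in the double integral is positive and symmetric. So $Q_\zeta$ is a nonnegative quadratic form, increasing in $\zeta$. If a self-adjoint $K$ commutes with $y$, the associated bilinear form at $(X,K)$ equals $\tau(XK)$. By Cauchy--Schwarz,
\begin{equation}\label{CS}
|\tau(XK)|\le Q_\zeta(X)^{1/2}\,|K|_2 .
\end{equation}
The same holds for matrices, with $(Y,\tau_p)$ in place of $(y,\tau)$. We denote that form by $Q_\zeta^p$.

The proof of the next lemma centers an observable in order to improve a bound involving two resolvents. This device is familiar from work on eigenstate thermalization for deterministic observables \cite{CES}. Here the observable depends on the noise, and $\mu$ is unrestricted.

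\begin{lemma}\label{lem:comp}
Let $\cK$ be bounded and $j\ge1$. There is $C$, independent of $\mu$, with the following property. Let $Z$ be a self-adjoint sum of at most $j$ words of degree at most $j$ with coefficients in $\cK$, and let $\zeta\in(0,1)$. Then there is a real function $\chi$ with $|\chi|\le\|Z\|$ such that $f=\cP_\zeta*\chi$ satisfies
\[
Q_\zeta(Z-f(y))\le C\sqrt\zeta .
\]
\end{lemma}

\begin{proof}
For $t\in\R$, put $G=(y-t-i\zeta)^{-1}$ and $G_1=(y-t-i)^{-1}$. Define
\[
\chi(t)=\frac{\tau(GZG^*)}{\tau(GG^*)},\qquad Z_t=Z-\chi(t),\qquad B_t(A)=\tau(GZ_tG^*A),
\]
so that $B_t(1)=0$. We claim that for every word $A$,
\begin{equation}\label{claim}
|B_t(A)|\le C\,\Gamma(t),\qquad\Gamma(t)=|G|_1^2+|G|_2\,|G_1|_2 .
\end{equation}
Here $C$ depends only on $j$, $\cK$, the degree of $A$, and a bounded set containing its coefficients.

We use induction on the degree. For a bounded Lipschitz function $k$,
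\[
\frac{|k(a)-k(t)|}{|a-t+i\zeta|}\le\frac{C}{|a-t-i|}.
\]
So replacing the first coefficient $k_0(y)$ of $A$ by the scalar $k_0(t)$ changes $B_t(A)$ by at most $C|G|_2|G_1|_2$. This settles degree zero. In positive degree it reduces us to $A=wA_1$, with $A_1$ of lower degree.

Apply (\ref{SD}) to $B_t(wA_1)=\tau(w\,A_1GZ_tG^*)$. Since $\partial G=-G\otimes G$ and $\partial G^*=-G^*\otimes G^*$,
\[
B_t(wA_1)=B_t\big((\tau\otimes\mathrm{id})\partial A_1\big)-\tau(A_1G)\,B_t(1)+(\tau\otimes\tau)(A_1G\,\partial Z\,G^*)-B_t(A_1)\,\tau(G^*).
\]
We bound the four terms in turn.
\begin{itemize}
\item The element $(\tau\otimes\mathrm{id})\partial A_1$ is a sum of boundedly many words, of degree at most that of $A_1$. Its new coefficients are integrals of $k_i^{[1]}(a,\cdot)$ against measures of bounded total variation, so they lie in a bounded set. The induction hypothesis applies.
\item The second term vanishes, by the choice of $\chi$.
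\item The third term is at most $C|G|_1^2$, by (\ref{cut}), because each tensor factor contains exactly one resolvent.
\item The fourth term is covered by the induction hypothesis, because $|\tau(G^*)|\le1$ by (\ref{pastur}).
\end{itemize}
This proves (\ref{claim}).

Next we integrate in $t$. We have $\int|G|_2^2\,dt=\pi/\zeta$ and $\int|G_1|_2^2\,dt=\pi$. The function $t\mapsto|G|_1$ is the convolution of the density of $y$ with $|t+i\zeta|^{-1}$. These have $L^{4/3}$ norms at most $1$ and $C\zeta^{-1/4}$. Young's inequality gives $\int|G|_1^2\,dt\le C\zeta^{-1/2}$. Hence $\int\Gamma\,dt\le C\zeta^{-1/2}$, and
\begin{equation}\label{intB}
\frac\zeta\pi\int|B_t(Z)|\,dt\le C\sqrt\zeta .
\end{equation}

Now $B_t(Z)=\tau(GZG^*Z)-\chi(t)^2\tau(GG^*)$. By residues,
\[
\frac\zeta\pi\int\frac{dt}{(a-t-i\zeta)(b-t+i\zeta)}=\frac{2i\zeta}{b-a+2i\zeta},
\]
whose symmetrization in $(a,b)$ is the kernel in (\ref{Q}). Thus (\ref{intB}) yields
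\[
Q_\zeta(Z)-I_\chi\le C\sqrt\zeta,\qquad I_\chi=\frac\zeta\pi\int\chi(t)^2\,\tau(GG^*)\,dt .
\]
Finally, $f(y)=(\zeta/\pi)\int\chi(t)GG^*\,dt$. So $\tau(Zf(y))=I_\chi$, and Jensen's inequality gives $\tau(f(y)^2)\le I_\chi$. Therefore
\[
Q_\zeta(Z-f(y))=Q_\zeta(Z)-2\tau(Zf(y))+\tau(f(y)^2)\le Q_\zeta(Z)-I_\chi .\qedhere
\]
\end{proof}

We next find a nearly stationary rule whose smoothness does not depend on $\mu$. We run a bounded number of steps of the Frank--Wolfe method \cite{FW}, smoothing each gradient by Lemma \ref{lem:comp}.

\begin{lemma}\label{lem:stat}
Let $T\ge1$ and $\eps\in(0,1)$, and let $h$ be a real polynomial. There are $\zeta>0$ and a bounded set $\cK$ of real functions with the following property. For every $\mu$ there are $k,f\in\cK$ with $|k|\le T$ and
\begin{equation}\label{stat}
Q_\zeta\big(h'(w-k(y))-f(y)\big)\le\eps^2,\qquad\tau\big((T|f|-fk)(y)\big)\le4T\eps .
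\end{equation}
\end{lemma}

\begin{proof}
Put $F(k)=\tau h(w-k(y))$, and start from $k=0$. Suppose that the current $k$ satisfies $|k|\le T$ and lies in a bounded set independent of $\mu$. Apply Lemma \ref{lem:comp} to $Z=h'(w-k(y))$, with $\zeta$ small enough and independent of $\mu$. We obtain $f$, in a bounded set independent of $\mu$, satisfying the first inequality of (\ref{stat}). If the second holds too, stop.

Otherwise let $g=Tf/\sqrt{f^2+\eps^2}$. Then $|g|\le T$ and $fg\ge T|f|-T\eps$. By (\ref{CS}),
\[
\tau\big(Z\,(g-k)(y)\big)\ge\tau\big((fg-fk)(y)\big)-2T\eps\ge T\eps .
\]
So $\alpha\mapsto F(k+\alpha(g-k))$ has derivative at most $-T\eps$ at zero. Its second derivative on $[0,1]$ is bounded by a constant $C_0=C_0(h,T)>0$. Replace $k$ by $k+\alpha(g-k)$, with $\alpha=\min(1,T\eps/C_0)$. This lowers $F$ by at least $\alpha T\eps/2$. The new $k$ satisfies $|k|\le T$ and again lies in a bounded set independent of $\mu$.

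Since $|F|\le\max_{|t|\le T+2}|h(t)|$, the process stops within a number of steps depending only on $h,T,\eps$. Take the union of the finitely many bounded sets, and the smallest $\zeta$.
\end{proof}

\subsection{Asymptotic Optimality}

\begin{theorem}\label{thm:high}
Let $q\in[1,\infty)$ and $\eps\in(0,1]$. There are $(T,h,L)$ and $\delta>0$ such that for every $\Theta$, at level $\delta$,
\[
\cL_q(\Theta)-\eps p^{1/q}\le\cO_q(\Theta,Y)\le\|Y-\hat k(Y)-\Theta\|_q\le\cL_q(\Theta)+\eps p^{1/q}.
\]
\end{theorem}

\begin{proof}
The middle inequality holds by definition. Write a competitor as $D=Y-K$, where $K$ commutes with $Y$. Its error is $N-K$.

\smallskip
{\it Truncation.} We may assume $|N-K|_q\le3$, since otherwise $K=0$ is better. Then $|K|_q\le6$, so $P=1_{[-T,T]}(K)$ satisfies $|I-P|_q\le6/T$. Hence
\[
|N-KP|_q\le|P(N-K)P|_q+|N-PNP|_q\le|N-K|_q+36/T .
\]
The same argument applies to $w-k(y)$. Take $T=72/\eps$. The restrictions $\|K\|\le T$ and $|k|\le T$ then raise $p^{-1/q}\cO_q$ and $p^{-1/q}\cL_q$ by at most $\eps/2$.

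Put $\eps_1=(\eps/2)^q$. Let $h$ be a polynomial that is convex and within $\eps_1/4$ of $|t|^q$ on $[-T-3,T+3]$; a Bernstein polynomial will do. Set $F(k)=\tau h(w-k(y))$ and $F_*=\inf_{|k|\le T}F(k)$. It suffices to prove that
\begin{equation}\label{goal}
\tau_ph(N-K)\ge F_*-\eps_1/2,\qquad\tau_ph(N-\hat k(Y))\le F_*+\eps_1/2,
\end{equation}
the first for all symmetric $K$ commuting with $Y$ with $\|K\|\le T$.

Apply Lemma \ref{lem:stat} with $\eps_2=\eps_1/(22T)$ and $\mu=\mu_\Theta$, obtaining $\zeta$, $k$ and $f$. We will use Klein's inequality,
\[
\tau h(A_2)\ge\tau h(A_1)+\tau\big(h'(A_1)(A_2-A_1)\big),
\]
valid when $h$ is convex on an interval containing both spectra.

\smallskip
{\it Lower bound.} Put $X=h'(N-k(Y))-f(Y)$. By Lemma \ref{lem:lln} and (\ref{stat}), at some level,
\[
Q_\zeta^p(X)\le4\eps_2^2,\qquad\tau_p\big((T|f|-fk)(Y)\big)\le5T\eps_2,\qquad\tau_ph(N-k(Y))\ge F_*-T\eps_2 .
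\]
For the first bound, use the last expression in (\ref{Q}). The integral over $|t|>t_0$ is uniformly small for large $t_0$, and the functions $\lambda\mapsto e^{it\lambda}$ with $|t|\le t_0$ form a bounded set. By Klein's inequality and (\ref{CS}),
\begin{align*}
\tau_ph(N-K)&\ge\tau_ph(N-k(Y))-\tau_p\big(f(Y)(K-k(Y))\big)-\tau_p\big(X(K-k(Y))\big)\\
&\ge F_*-T\eps_2-5T\eps_2-4T\eps_2 .
\end{align*}
This is the first part of (\ref{goal}).

\smallskip
{\it Upper bound.} The same calculation with $(y,\tau)$ gives $F(g)\ge F(k)-6T\eps_2$ for every Borel $g$ with $|g|\le T$. So $F(k)\le F_*+6T\eps_2$. As $L\to\infty$, $\cP_{1/L}*k\to k$ in supremum norm, uniformly over the bounded set of Lemma \ref{lem:stat}. Hence there is $L$, independent of $\mu$, with $\inf_{\cK_{T,L}}F\le F_*+7T\eps_2$.

By Lemma \ref{lem:lln} and (\ref{lip}), at some level both $\Psi_h(g,\mu_Y)$ and $\tau_ph(N-g(Y))$ are within $T\eps_2$ of $F(g)$, for all $g\in\cK_{T,L}$. Therefore
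\[
\tau_ph(N-\hat k(Y))\le F_*+10T\eps_2+1/p .
\]
This gives the second part of (\ref{goal}) once $1/p\le T\eps_2$.
\end{proof}

\section{Which Rank Should Be Assumed? A Rank-Agnostic Rule}\label{sec:agn}

The choice between the two rules can be left to the data.

\begin{definition}
Given constants $\kappa$, $d_0$ and $(T,h,L)$, the {\it rank-agnostic estimator} is
\[
\ThHat=\begin{cases}\eta_{q,\kappa}(Y)&\text{if }d(\mu_Y,\sigma)\le d_0,\\ Y-\hat k(Y)&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:id}
For compactly supported laws $\mu_l$, we have $\mu_l\boxplus\sigma\to\sigma$ weakly if and only if $\mu_l$ tends weakly to the point mass at zero.
\end{lemma}

\begin{proof}
Let $\operatorname{Im}z>3$ and $z_1=z+m_\sigma(z)$, so that $m_\sigma(z)=-1/z_1$. Stieltjes transforms are $1/9$-Lipschitz on this half-plane. By (\ref{pastur}), $|m_{\mu_l}(z_1)+1/z_1|$ therefore lies between $8/9$ and $10/9$ times $|m_{\mu_l\boxplus\sigma}(z)-m_\sigma(z)|$. Both $z$ and $z_1$ range over open sets, and convergence of Stieltjes transforms on an open set characterizes weak convergence to a given probability measure.
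\end{proof}

\begin{theorem}\label{thm:wigner}
Let $q\in[1,\infty)$ and $\eps\in(0,1]$. There are $\kappa,d_0,T,h,L$ and $\delta>0$, depending only on $q$ and $\eps$, such that for every symmetric $\Theta$, of any rank $r$, at level $\delta$,
\begin{equation}\label{wigner}
\cL_q(\Theta)-\eps r^{1/q}\le\cO_q(\Theta,Y)\le\|\ThHat-\Theta\|_q\le\cL_q(\Theta)+\eps r^{1/q}.
\end{equation}
Moreover, $\cL_q(\Theta)\le C_qr^{1/q}$, with $C_q$ depending only on $q$.
\end{theorem}

\begin{proof}
Let $\sqrt\kappa=\eps/12$, and let $\delta_1\le\sqrt\kappa$ be a level furnished by Theorem \ref{thm:low}. Put $\nu=\mu_\Theta\boxplus\sigma$. By Lemma \ref{lem:id}, we may choose $d_0>0$ and then $\rho>0$ so that
\begin{align}
d(\nu,\sigma)\le2d_0&\ \Longrightarrow\ \#\{a:|\theta_a|>\delta_1/2\}\le\delta_1p,\label{near}\\
d(\nu,\sigma)\ge d_0/2&\ \Longrightarrow\ r\ge\rho p .\label{far}
\end{align}
Take $(T,h,L)$ from Theorem \ref{thm:high} with tolerance $\eps\rho^{1/q}$. By Lemma \ref{lem:lln}, we may assume $d(\mu_Y,\nu)\le d_0/2$.

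If the empirical rule is selected, then (\ref{far}) applies, and Theorem \ref{thm:high} gives (\ref{wigner}).

If the ramped rule is selected, then $d(\nu,\sigma)\le2d_0$. For any such $\Theta$, write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ keeps the spikes of modulus above $\delta_1/2$. By (\ref{near}), Theorem \ref{thm:low} applies to $Y=\Theta_1+W+(E+\Theta_2)$ when $\|E\|\le\delta_1/2$. Since $\|\Theta_2\|_q\le\sqrt\kappa\,r^{1/q}$, we get
\begin{equation}\label{sandwich}
\Lsp_q(\Theta_1)-6\sqrt\kappa\,r^{1/q}\le\cO_q(\Theta,Y)\le\|\eta_{q,\kappa}(Y)-\Theta\|_q\le\Lsp_q(\Theta_1)+6\sqrt\kappa\,r^{1/q}.
\end{equation}

It remains to compare $\Lsp_q(\Theta_1)$ with $\cL_q(\Theta)$. The matrix $\Theta\otimes I_l$ has the same spectral measure as $\Theta$, so (\ref{sandwich}) applies to it, in dimension $lp$ and with $E=0$. Divide by $l^{1/q}$. The outer terms do not depend on $l$. By Theorem \ref{thm:high}, the oracle term tends in probability to $\cL_q(\Theta)$ as $l\to\infty$. Hence
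\begin{equation}\label{match}
|\cL_q(\Theta)-\Lsp_q(\Theta_1)|\le6\sqrt\kappa\,r^{1/q}.
\end{equation}
Together with (\ref{sandwich}), this proves (\ref{wigner}).

For the last claim, take $\eps=1$. In case (\ref{near}), (\ref{match}) gives $\cL_q(\Theta)\le3r^{1/q}$. In case (\ref{far}), the choice $k=0$ gives $\cL_q(\Theta)\le2p^{1/q}\le2(r/\rho)^{1/q}$.
\end{proof}

\section{Covariance Estimation as $\gn\to0$}\label{sec:cov}

We return to the coordinates (\ref{coords}).

\begin{definition}\label{def:frame}
The {\it arbitrary-rank framework} consists of all sequences of Gaussian models, indexed by $p$, with $\gn\to0$ and $\|\Sigma-I\|\to0$. The rank $r=r_p$ of $\Sigma-I$ is unrestricted.
\end{definition}

This contains the critical scaling of \cite{DF}, in which $\|\Sigma-I\|=O(\sqrt{\gn})$. We use the five pivots of that paper,
\begin{gather*}
\Delta_1=\Sigma-D,\qquad\Delta_2=\Sigma^{-1}-D^{-1},\qquad\Delta_3=\Sigma^{-1}D-I,\\
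\Delta_4=D^{-1}\Sigma-I,\qquad\Delta_5=\Sigma^{-1/2}D\Sigma^{-1/2}-I,
\end{gather*}
and the rescaled losses $L_{q,j}(\Sigma,D)=\gn^{-1/2}\|\Delta_j\|_q$. Let $\cO_{q,j}$ be the infimum of $L_{q,j}(\Sigma,D)$ over positive definite $D$ commuting with $S$.

\begin{lemma}\label{lem:couple}
For every $\delta>0$ there is $\delta_0>0$ with the following property. If $p\ge1/\delta_0$, $\gn\le\delta_0$ and $\|\Sigma-I\|\le\delta_0$, then on an extension of the probability space there is a GOE matrix $W$ with
\[
\mathbf P(\|Y-\Theta-W\|>\delta)\le e^{-\delta_0p}.
\]
\end{lemma}

\begin{proof}
Write $S=n^{-1}\Sigma^{1/2}ZZ'\Sigma^{1/2}$, with $Z$ a $p\times n$ standard Gaussian matrix. Put $W_0=(ZZ'-nI)/\sqrt{np}$. Then
\[
Y-\Theta=\Sigma^{1/2}W_0\Sigma^{1/2}-\sqrt{\gn}\,I,
\]
so it suffices to couple $W_0$ with $W$.

The eigenvalues of $W_0$ are $2t_i+\sqrt{\gn}\,t_i^2$, where $\sqrt n+t_i\sqrt p$ are the singular values of $Z$. Consider any sequence with $p\to\infty$ and $\gn\to0$. In probability, $\mu_{W_0}\to\sigma$ \cite{BY88} and $\max_i|t_i|\le1+o(1)$ \cite{DS}. So the medians of the ordered eigenvalues approach the corresponding quantiles of $\sigma$, uniformly in $i$. Each $t_i$ is a $p^{-1/2}$-Lipschitz function of $Z$. Gaussian concentration and a union bound now show that, for any fixed tolerance and for small enough $\delta_0$, all eigenvalues are within that tolerance of their quantiles with probability at least $1-e^{-cp}$. The same is true of the GOE.

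By orthogonal invariance, we may write $W_0=O\Lambda_0O'$ with $O$ Haar distributed and $\Lambda_0$ ordered. Let $W=O\Lambda_1O'$, where $\Lambda_1$ holds the ordered eigenvalues of an independent GOE matrix. Then $W$ is GOE, and $\|W-W_0\|=\|\Lambda_1-\Lambda_0\|$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $q\in[1,\infty)$. There is an estimator $\SigHat=V\eta(\Lambda)V'$, whose rule $\eta$ is computed from $q$, $n$, $p$ and $\Lambda$ alone, with the following property. For every sequence in the arbitrary-rank framework and every $1\le j\le5$, almost surely,
\begin{equation}\label{main}
L_{q,j}(\Sigma,\SigHat)=\cO_{q,j}+o(r^{1/q})=\cL_q(\Theta)+o(r^{1/q}).
\end{equation}
If in addition $r=o(p)$, the following also hold almost surely.
\begin{enumerate}
\item[(a)] We have $\cL_q(\Theta)=\Lsp_q(\Theta)+o(r^{1/q})$, and the closed-form estimator $I+\sqrt{\gn}\,\ThHat^{\,r}_q$ satisfies (\ref{main}).
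\item[(b)] The infimum of $L_{\infty,j}(\Sigma,D)$ over positive definite $D$ with $D-I$ rank-aware is $\min(\|\Theta\|,1)+o(1)$. For each $\kappa\in(0,1)$, the loss of $I+\sqrt{\gn}\,\eta_{\infty,\kappa}(Y)$ exceeds this by at most $5\sqrt\kappa+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Construction.} Let $\ThHat_m$ be the estimator of Theorem \ref{thm:wigner} for $\eps=1/m$. There is a constant $T_m$ with $\|\ThHat_m-Y\|\le T_m$. By Lemma \ref{lem:couple}, there are $\delta_m\downarrow0$, with $\delta_mT_m\to0$, such that $\ThHat_m$ satisfies (\ref{wigner}) with probability at least $1-e^{-\delta_mp}$ whenever
\begin{equation}\label{cond}
p\ge\delta_m^{-2},\qquad\sqrt{\gn}\le\delta_m,\qquad\|\Sigma-I\|\le\delta_m .
\end{equation}
Let $\hat m$ be the largest $m\le p$ such that $p\ge\delta_m^{-2}$ and $\|S-I\|+6\sqrt{\gn}\le\delta_m$. Put $\SigHat=I+\sqrt{\gn}\,\ThHat_{\hat m}$. If there is no such $m$, put $\SigHat=S$.

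\smallskip
{\it The first pivot.} Almost surely, $\|S-\Sigma\|\le6\sqrt{\gn}$ eventually. Hence $\hat m\to\infty$, and $\hat m$ eventually satisfies (\ref{cond}). The probability that (\ref{wigner}) fails for some $m\le p$ satisfying (\ref{cond}) is at most $pe^{-\sqrt p}$, which is summable. So almost surely, both $\|\ThHat_{\hat m}-\Theta\|_q$ and $\cO_q(\Theta,Y)$ equal $\cL_q(\Theta)+o(r^{1/q})$. Also
\[
\|\SigHat-I\|\le\|S-I\|+\gn+\delta_{\hat m}T_{\hat m}\to0,
\]
so $\SigHat$ is eventually positive definite. This proves (\ref{main}) for $j=1$.

\smallskip
{\it The other pivots.} At $D=\SigHat$, each pivot has the form $\pm A_1(\SigHat-\Sigma)A_2$ with $A_1,A_2\to I$ in operator norm. Since $\cL_q(\Theta)\le C_qr^{1/q}$, the five losses of $\SigHat$ agree up to $o(r^{1/q})$.

For the lower bounds, $D$ need not be close to $I$. We have
\[
\Delta_3=-\Sigma^{-1}\Delta_1,\qquad\Delta_5=-\Sigma^{-1/2}\Delta_1\Sigma^{-1/2},\qquad\Delta_4=-\Delta_2\Sigma,
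\]
so only $\Delta_2$ needs an argument. The symmetric matrix $D_1=\SigHat+\SigHat^{-1}-D^{-1}$ commutes with $S$, and
\[
\Delta_2-(D_1-\Sigma)=\Sigma^{-1}(\SigHat-\Sigma)\SigHat^{-1}-(\SigHat-\Sigma).
\]
The right side does not involve $D$, and its $q$-norm is $o(\sqrt{\gn}\,r^{1/q})$. Thus $\cO_{q,2}\ge\cO_q(\Theta,Y)-o(r^{1/q})$.

\smallskip
{\it Sublinear rank.} For $j=1$, parts (a) and (b) follow from Theorem \ref{thm:low}, (\ref{unramp}), (\ref{main}), Lemma \ref{lem:couple} and the Borel--Cantelli lemma, on letting $\kappa\to0$ along a sequence. The argument for the other pivots applies unchanged. In (b), note that $D_1-I$ is rank-aware when $D-I$ and $\SigHat-I$ are.
\end{proof}

\begin{corollary}\label{cor:main}
Let $q<\infty$, and adopt the arbitrary-rank framework.
\begin{enumerate}
\item[(i)] Let $\widetilde\Sigma$ be any positive definite estimator, possibly depending on the eigenvalues of $\Sigma$. Then
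\[
\sup_{O\ \mathrm{orthogonal}}\E_{O\Sigma O'}\,L_{q,j}(O\Sigma O',\widetilde\Sigma)\ge\cL_q(\Theta)-o(r^{1/q}).
\]
\item[(ii)] Let $q>1$. If $\widetilde\Sigma$ commutes with $S$ and satisfies (\ref{main}) for $j=1$, then $\|\widetilde\Sigma-\SigHat\|_q=o(\sqrt{\gn}\,r^{1/q})$ almost surely.
\item[(iii)] If $1\le r\le p/2$ and the $|\theta_a|$ stay in a compact subset of $(0,\infty)$, then $L_{q,j}(\Sigma,\SigHat)/\cO_{q,j}\to1$ almost surely.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) This is the classical averaging argument. Give $O$ the Haar prior. The posterior law of the covariance is invariant under conjugation by the $2^p$ matrices $V\operatorname{diag}(\pm1)V'$. The loss is orthogonally invariant. It is convex in $\widetilde\Sigma$ for $j=1,3,5$, and in $\widetilde\Sigma^{-1}$ for $j=2,4$. Averaging that matrix over the $2^p$ conjugations does not increase the posterior expected loss, and gives an estimate commuting with $S$. So the Bayes risk is at least $\E\,\cO_{q,j}$. The law of $\cO_{q,j}$ does not depend on $O$. Now use (\ref{main}) and $\cL_q(\Theta)\le C_qr^{1/q}$.

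(ii) The midpoint of the two estimates commutes with $S$, so its loss is at least $\cO_q(\Theta,Y)$. The claim follows from uniform convexity of the Schatten norms, whose modulus does not depend on dimension \cite{McC}.

(iii) It suffices to bound $\cL_q(\Theta)/r^{1/q}$ away from zero. Along subsequences with $r/p\to0$, use Theorem \ref{thm:main}(a) and $\cL^1_q(\theta)\ge\min(|\theta|,1)$. Along subsequences with $r/p$ bounded below, the variance of $\mu_\Theta$ is bounded below. The commutator $A=[w,x]=[w-k(y),y]$ has bounded norm, and $|A|_2^2=2\operatorname{Var}(\mu_\Theta)$ by freeness. Finally,
\[
2\|y\|\,|w-k(y)|_q\ge|A|_1\ge|A|_2^2/\|A\| .\qedhere
\]
\end{proof}

\section{Sharpness of the Conditions $r=o(p)$ and $q<\infty$}

\begin{proposition}\label{prop:fail}
Let $q\in\{1,2\}$, $\rho\in(0,1/2]$ and $\gn\to0$. There are $\theta,c_0>0$ with the following property. If $\Theta=\theta P$, with $P$ a projection of rank $r=\lfloor\rho p\rfloor$, then almost surely eventually,
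\[
\|\ThHat^{\,r}_q-\Theta\|_q\ge\cO_q(\Theta,Y)+c_0\,r^{1/q}.
\]
\end{proposition}

\begin{proof}
Put $N=Y-\Theta$, $A=PNP$ and $B=PN(I-P)$. By Lemma \ref{lem:couple}, almost surely $\|N\|\to2$ and $\tr A^2=(\rho^2+o(1))p$. Let $\widehat P$ project on the top $r$ eigenvectors of $Y$. For large $\theta$, first-order perturbation theory gives $\widehat P=P+(B+B')/\theta+O(\theta^{-2})$ in operator norm. By Table \ref{tab}, $\ThHat^{\,r}_q=Y\widehat P+O(1/\theta)$ eventually. Hence
\[
\theta\widehat P-\Theta=B+B'+O(1/\theta),\qquad\ThHat^{\,r}_q-\Theta=A+B+B'+O(1/\theta).
\]
The matrix $\theta\widehat P$ commutes with $Y$, and the remainders have $q$-norm $O(p^{1/q}/\theta)$. So it suffices to show that $\|A+B+B'\|_q-\|B+B'\|_q\ge c_1p^{1/q}$, with $c_1>0$ depending only on $\rho$.

For $q=2$, this follows from $\|A+B+B'\|_2^2=\tr A^2+\|B+B'\|_2^2$.

For $q=1$, write $B=HU$, where $H=(BB')^{1/2}$, $U=PU(I-P)$ and $UU'=P$. This is possible because $r\le p-r$. Put $C_1=A/12$ and $C_2=(P-C_1^2)^{1/2}\succeq P-C_1^2$. The matrix $Z=C_1+C_2U+U'C_2-U'C_1U$ has operator norm one. Since $\|H\|\le3$,
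\[
\|A+B+B'\|_1\ge\tr Z(A+B+B')=\tr C_1A+2\tr C_2H\ge2\tr H+\Big(\frac1{12}-\frac6{144}\Big)\tr A^2 .
\]
As $2\tr H=\|B+B'\|_1$, the proof is complete.
\end{proof}

\begin{proposition}\label{prop:op}
Let $\gn\to0$. For any estimator $\widetilde\Sigma$, there is a sequence of covariances with $r\le1$ and $\|\Theta\|\le1/2$ along which $L_{\infty,1}(\Sigma,\widetilde\Sigma)-\cO_{\infty,1}$ does not tend to zero in probability.
\end{proposition}

\begin{proof}
Under $\Sigma=I$ the oracle loss is zero. So we may suppose that $\|\widetilde\Sigma-I\|/\sqrt{\gn}\to0$ in probability under $\Sigma=I$.

Let $\Sigma_u=I+\frac12\sqrt{\gn}\,uu'$, with $u$ uniform on the sphere. We use the standard second-moment argument for subcritical spikes; see \cite{PWBM}. With $u_1,u_2$ independent copies of $u$ and $g\sim\mathcal N(0,1)$, the likelihood ratio of this mixture has second moment
\[
\E\big(1-\gn\langle u_1,u_2\rangle^2/4\big)^{-n/2}\le\E\,e^{p\langle u_1,u_2\rangle^2/4}\le\E\,e^{g^2/4}=\sqrt2 .
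\]
Thus $\|\widetilde\Sigma-I\|/\sqrt{\gn}\to0$ in probability under the mixture, and hence under some deterministic sequence $\Sigma_{u}$. Along that sequence the loss tends to $1/2$. But $D=(1+\sqrt{\gn}/4)I$ shows that $\cO_{\infty,1}\le1/4$.
\end{proof}

\section{Conclusion}

In the semicircle limit, optimal shrinkage under a Schatten norm of finite index needs no assumption on the number of spikes. The optimal loss is the distance from a semicircular element $w$ to the functions of $x+w$, and one estimator attains it at every rank. For $r=o(p)$ this distance reduces to the $2\times2$ calculation of Donoho and Feldman, and their closed forms suffice. For larger ranks the optimal rule must be learned from the whole empirical spectrum.

\appendix

\section{Proof of Lemma \ref{lem:sum}}\label{app:sum}

Split $[-2,2]$ into $m$ intervals $\mathcal I_b$ of equal length, with midpoints $\ell_b$ and masses $\pi_b=\sigma(\mathcal I_b)$. Let $P_b$ be the spectral projection of $W$ on $\mathcal I_b$, with the two outer intervals extended to infinity. Put $W_1=\sum_b\ell_bP_b$. Fix $t\in(0,1/4)$. By the semicircle law and Gaussian concentration, with probability at least $1-e^{-cp}$ for large $p$,
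\[
\|W-W_1\|\le4/m,\qquad|\tau_p(P_b)-\pi_b|\le t\pi_b/4\quad\text{for all }b .
\]

Let $U=[u_1,\dots,u_r]$. Given the eigenvalues of $W$, each $P_b$ is a uniformly random projection. By concentration on the sphere, a fixed unit vector $u$ satisfies $|u'P_bu-\pi_b|\le t\pi_b/2$ except with probability $2e^{-cp}$, where $c=c(m,t)>0$. Take a union bound over a $1/4$-net, of size $9^r$, of the unit sphere in the range of $U$. If $r\le\delta p$ with $\delta$ small, then outside an event of exponentially small probability,
\[
\|U'P_bU-\pi_bI_r\|\le t\pi_b\quad\text{for all }b .
\]
Put $U_b=P_bU(U'P_bU)^{-1/2}$ and $\widetilde U=\sum_b\sqrt{\pi_b}\,U_b$. The $U_b$ are isometries with orthogonal ranges. So $\widetilde U$ is an isometry, and
\[
\|U-\widetilde U\|^2\le\sum_b\|(U'P_bU)^{1/2}-\sqrt{\pi_b}\,I_r\|^2\le t^2 .
\]

The matrix $A=U\widetilde U'+(I-UU')(I-\widetilde U\widetilde U')$ satisfies $\|A-I\|\le2t$, $A\widetilde U=U$ and $A'A\widetilde U=\widetilde U$. Its orthogonal polar factor $O$ therefore satisfies $O\widetilde U=U$ and $\|O-I\|\le4t$. Put $W_2=OW_1O'$, so that $\|W_2-W_1\|\le16t$. Because we rotate the noise and leave the signal alone, this error does not depend on the size of the spikes.

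Let $f_{ab}$ be the $a$-th column of $OU_b$. These vectors are orthonormal, and
\[
W_2f_{ab}=\ell_bf_{ab},\qquad u_a=\sum_b\sqrt{\pi_b}\,f_{ab}.
\]
Identify $f_{ab}$ with $\pi_b^{-1/2}1_{\mathcal I_b}$ in the $a$-th copy of $L^2(\sigma)$. Then $u_a$ becomes the constant function. Let $\mathcal H_0$ and $\mathcal H_1$ be the orthogonal complements of the $f_{ab}$ in $\R^p$ and in $L^2(\sigma)^{\oplus r}$, respectively.

Let $J^{(m)}$ be multiplication by $\sum_b\ell_b1_{\mathcal I_b}$, so that $\|J^{(m)}-J\|\le2/m$. Let $R$ be the restriction of $W_2$ to $\mathcal H_0$, and $B$ the restriction of $(J^{(m)})^{\oplus r}$ to $\mathcal H_1$. Then $W_2\oplus B=(J^{(m)})^{\oplus r}\oplus R$. Adding $\Theta$ to both sides gives
\[
\|Y\oplus B-\tY\|\le6/m+16t+\|E\| .
\]
This is at most $\beta$ for suitable $m$, $t$ and $\delta$. \qed

\section{Proof of Lemma \ref{lem:lln}}\label{app:lln}

For symmetric matrices and a Lipschitz function $k$, expansion in the two eigenbases gives
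\begin{equation}\label{HS}
\|k(A_1)-k(A_2)\|_2\le\operatorname{Lip}(k)\,\|A_1-A_2\|_2 .
\end{equation}
So when $\|W\|\le3$, removing $E$ changes $\tau_p(A_p)$ by at most $C\|E\|$. It moves $\mu_Y$ by at most $\|E\|$ in the distance $d$. We may thus take $E=0$. Put $\nu=\mu\boxplus\sigma$. All estimates below are uniform in $\Theta$.

\smallskip
{\it Step 1: concentration.} In this step the coefficients need only be uniformly bounded and uniformly Lipschitz. Let $\overline W$ be $W$ with its eigenvalues clipped to $[-3,3]$. Replacing $W$ by $\overline W$ alters $\tau_p(A_p)$ only with probability $e^{-cp}$, and alters its mean by $o(1)$.

After this replacement, (\ref{HS}) shows that $\tau_p(A_p)$ is a $Cp^{-1/2}$-Lipschitz function of $W$ in Frobenius norm. It therefore deviates from its mean by $\eps$ with probability at most $4e^{-c\eps^2p^2}$. The spectrum of $\Theta+\overline W$ lies in a fixed union of $p$ intervals of length $6$. On this set, the coefficients have an $\eps$-net in supremum norm of size $e^{C_\eps p}$. By a union bound, for large $p$ and with probability at least $1-e^{-cp}$,
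\[
\sup_{k_0,\dots,k_j}|\tau_p(A_p)-\E\,\tau_p(A_p)|\le C\eps .
\]
It remains to show that $\E\,\tau_p(A_p)-\tau(A)\to0$ uniformly.

\smallskip
{\it Step 2: degree zero.} Let $z=t+3i$, $G=(Y-z)^{-1}$, $m_p=\E\,\tau_p(G)$ and $g=(\Theta-z-m_p)^{-1}$. Gaussian integration by parts gives $\E\,WG=-\E[\tau_p(G)G]-p^{-1}\E\,G^2$. Substituting in $(\Theta+W-z)G=I$, we find
\[
m_p-m_\mu(z+m_p)=\E\big[(\tau_p(G)-m_p)\,\tau_p(gG)\big]+p^{-1}\E\,\tau_p(gG^2).
\]
Both $g$ and $G$ have norm at most $1/3$. By the Gaussian Poincar\'e inequality, $\tau_p(G)$ and $\tau_p(gG)$ have variance at most $Cp^{-2}\E\,\tau_p(GG^*)$. So the right side has modulus at most $Cp^{-1}\E\,\tau_p(GG^*)$.

Since $m_\mu$ is $1/9$-Lipschitz on $\{\operatorname{Im}z\ge3\}$, comparison with (\ref{pastur}) gives a bound of the same form for $|m_p-m_\nu(z)|$. Take imaginary parts and integrate in $t$, using $\int\tau_p(GG^*)\,dt=\pi/3$. We obtain
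\[
\|\cP_3*(\E\mu_Y-\nu)\|_{L^1}\le C/p .
\]

Let $\varphi$ be a Schwartz function of integral one whose Fourier transform has compact support, scaled so that $\int|t\varphi(t)|\,dt\le\eps$. Then $\varphi=\cP_3*\psi$ with $\psi\in L^1$, because $e^{3|\cdot|}\hat\varphi$ is Lipschitz and compactly supported. If $|k|\le1$ and $\operatorname{Lip}(k)\le1$, then $\|k-k*\varphi\|_\infty\le\eps$. Hence
\[
d(\E\mu_Y,\nu)\le2\eps+C\|\psi\|_{L^1}/p .
\]
With Step 1, this proves the claim about $d$ and the case of degree zero.

\smallskip
{\it Step 3: induction on the degree.} Write $\Phi_p(k_0,\dots,k_j)=\tau_p(A_p)$. Suppose a matrix function $F(W)$ has derivative $X\mapsto\sum F_1XF_2$. Gaussian integration by parts gives
\[
\E\,\tau_p(WF)=\E\sum\tau_p(F_1)\tau_p(F_2)+p^{-2}\,\E\sum\tr(F_1'F_2).
\]
In an eigenbasis of $Y$, the derivative of $k(Y)$ is entrywise multiplication by $k^{[1]}(\lambda_a,\lambda_b)$. So for a word, the first sum is the expression (\ref{rec}) with $\Phi_p$ in place of $\Phi_\nu$.

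In the second sum, each letter $W$ contributes at most $Cp(1+\|W\|)^j$. A coefficient $k(Y)$, flanked by matrices $X_1$ and $X_2$, contributes
\[
\Big|\sum_{a,b}k^{[1]}(\lambda_a,\lambda_b)(X_1)_{ba}(X_2)_{ba}\Big|\le\|k'\|_\infty\|X_1\|_2\|X_2\|_2\le Cp(1+\|W\|)^j .
\]
Thus $\Phi_p$ satisfies (\ref{rec}) in expectation, up to $O(1/p)$.

The functions $k_i^{[1]}(a,\cdot)$, $a\in\R$, form a bounded set. By the induction hypothesis, the random function $\tilde k_i$ built from $\Phi_p$ approaches the one built from $\Phi_\nu$, in supremum norm and in probability. Since $|\Phi_p(k_0,\dots,k_l)|\le\|W\|^l\prod_i\|k_i\|_\infty$, we may replace the former by the latter, which lies in a bounded set. A second use of the induction hypothesis then replaces each remaining $\Phi_p$ in (\ref{rec}) by $\Phi_\nu$. All terms are dominated by $C(1+\|W\|)^j$, so the expectations converge, uniformly in the coefficients. Step 1 completes the induction. \qed

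\end{document}
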